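# Maintaining Medoid and Laplace-Kernel Summaries of I.I.D. Streams in $n^{1/2+\varepsilon}\,\mathrm{poly}(D)$ Amortized Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based extractive summarizers select the $k$ sentences with the greatest total similarity to all others. Each new review changes every score, so the direct method needs linear time per update. We give a sublinear algorithm for a family of centrality measures that includes the Euclidean medoid objective and degree centrality under the Laplace kernel.

The sentence representations are drawn independently from an arbitrary, unknown distribution on the unit ball of $\mathbb R^D$. They are inserted and deleted on any schedule of $n$ operations that does not depend on their values. For all constants $\varepsilon,A>0$, the expected amortized update time is $k\,n^{1/2+\varepsilon}D^{O(1)}$, where the exponent of $D$ depends on $\varepsilon$ and $A$. With high probability, every summary and its scores are correct up to additive error $n^{-A}$. If $D\ge2$ and the distribution is smoothed by inverse-polynomial noise, every summary is exact with high probability.

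The proof rests on a distribution-free structure theorem. The sentences that can soon enter the summary lie in a few small balls, and these balls have few other sentences nearby on average. Multipole expansions are therefore needed at only a few places, even in high dimension.

## 1 Introduction

An extractive opinion summary represents a collection of reviews by a few of its sentences. Since the collection keeps changing, the relevant cost is that of keeping the summary current. Basu Roy Chowdhury et al. (2024) studied this cost for CentroidRank (Radev et al., 2004), which selects the sentences nearest to the mean representation. Their algorithm, CoverSumm, keeps a reservoir of candidates and rebuilds it when the mean has moved too far. They found graph-based methods such as LexRank (Erkan & Radev, 2004) to be far slower, and proposed extending efficient data structures to other summarizers.

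The obstacle is that a nonlinear similarity has no short sufficient statistic. A stored mean lets CentroidRank score a sentence in $O(D)$ time, whereas a degree in a similarity graph is a sum over the whole collection. A small reservoir does not by itself help, because many different sentences may pass through it and each needs a score on entry. Sampling estimates scores too coarsely to order the leading sentences. The fast multipole method is precise enough, but its cost is exponential in $D$.

We overcome this obstacle for independent, identically distributed representations, with no condition on density, score gaps or intrinsic dimension. Our contributions are:

- We prove that the near-winners are few and are covered by very few small balls, for every distribution on the unit ball (Proposition 2).
- We present **AnchorSumm**, which combines a hierarchy of reservoirs with local expansions created on demand (Section 3).
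- We prove expected amortized update time $k\,n^{1/2+\varepsilon}D^{O(1)}$ at any fixed inverse-polynomial precision. This holds for every value-independent schedule of insertions and deletions, including sliding windows (Theorem 1).

The results apply to the medoid objective and to similarities such as $e^{-\beta\|x-y\|}$ and $1/(1+\|x-y\|)$. They do not cover Gaussian or cosine similarity. We know of no earlier algorithm that maintains these summaries at this precision in time sublinear in $n$ and polynomial in $D$.

## 2 Preliminaries & Background

### 2.1 Problem Formulation

Call a function $g$ *admissible* if, for some probability measure $\mu$ on $[0,\infty)$,
$$g(r)=\int \frac{1-e^{-\beta r}}{\beta}\,\mu(d\beta),$$
where the integrand is $r$ at $\beta=0$. Then $0<g'(2)\le g'(r)\le1$ on $[0,2]$. For representations $x_i$ in the unit ball of $\mathbb R^D$ and an index set $I$, the *score* of $x$ is
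$$E_I(x)=\sum_{i\in I}g(\|x-x_i\|).$$
The summary lists the $k$ points of least score in order, or all points if there are fewer than $k$.

The choice $g(r)=r$ gives the medoid and closeness centrality. The choices $(1-e^{-\beta r})/\beta$ and $r/(1+r)$ rank sentences by weighted degree under the similarities $e^{-\beta r}$ and $1/(1+r)$. This is the ranking of undamped LexRank on those graphs. It is also CentroidRank in the infinite-dimensional feature spaces of those kernels.

**Dynamic Summarization Task.** A schedule of $n$ operations is fixed in advance and revealed online, starting from the empty set. The algorithm knows $n$. Each operation either inserts a fresh sample from an unknown distribution $P$ or deletes a specified live index. Let $I_t$ be the live indices at time $t$, and write $E_t=E_{I_t}$.

After each operation the algorithm lists $\min(k,|I_t|)$ distinct live indices with estimated scores. The output is *$\gamma$-accurate* if, for each $l$, the $l$-th estimate is within $\gamma$ both of the score of the $l$-th listed point and of the $l$-th smallest live score.

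We use a real RAM with floor, square root, logarithm and uniform random numbers. Evaluating $g$, or any fixed derivative of $g$, takes constant time. Closed Euclidean balls are written $B(x,r)$.

### 2.2 Tools

**Self-Balancing Walk** (Alweiss et al., 2021, Theorem 1.1). Let $v_1,\dots,v_s$, with $s\le n$, be fixed vectors of norm at most 1 in a Hilbert space. An online randomized algorithm chooses signs $\epsilon_i$ using only the inner products $\langle v_i,v_l\rangle$, $l<i$. For any fixed $w$, with probability at least $1-\gamma$, every prefix satisfies
$$\Big|\Big\langle w,\sum_{i\le s'}\epsilon_iv_i\Big\rangle\Big|=O(\log(n/\gamma))\,\|w\|.$$
The theorem is stated there for coordinates. This form follows by working in the span of $w$ and the $v_i$, with $w/\|w\|$ as a coordinate vector.

**Shifted Grids.** A randomly shifted grid of side $2\sqrt D\rho$ has cells of diameter $2D\rho$. Two points within distance $\rho$ share a cell with probability at least $1/2$, by a union bound over the coordinates.

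### 2.3 Baselines

**Brute Force.** Updating every score takes $O(nD)$ time per operation.

**Recomputing the Medoid.** The algorithm trimed (Newling & Fleuret, 2017) finds one medoid in expected time $O(n^{3/2})$. Its bound needs density assumptions and has a constant exponential in $D$. TOPRANK (Okamoto et al., 2008) and bandit methods (Bagaria et al., 2018; Baharav & Tse, 2019) have guarantees that depend on the distribution of the scores. All need at least linear time for each recomputation.

**Kernel Summation.** The fast multipole method (Greengard & Rokhlin, 1987) reaches high precision at a cost exponential in $D$. Discrepancy methods (Phillips & Tai, 2020; Charikar et al., 2024) are polynomial in $D$, but their query time is linear in the inverse error. They give no saving at our precision.

## 3 Anchor based Summarization (AnchorSumm)

**Theorem 1.** *Fix an admissible $g$ and constants $\varepsilon,A>0$. There are a constant $C$ and a randomized algorithm with the following guarantee for all $n,k,D$, every distribution $P$ on the unit ball of $\mathbb R^D$, and every fixed schedule of $n$ operations. The expected total time is at most $CkD^Cn^{3/2+\varepsilon}$. With probability at least $1-1/n$, all outputs are $n^{-A}$-accurate.*

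Errors can thus arise only from near-ties, and a little noise removes these (proof in Appendix A.4).

**Corollary 1.** *Fix $a>0$ and let $D\ge2$. Suppose $P$ is the law of $u+\sigma\zeta$, where $u$ has any distribution on $B(0,1/2)$, $\zeta$ is independent and uniform on $B(0,1)$, and $n^{-a}\le\sigma\le1/2$. With $A=5a+36$, the algorithm outputs the exact summary after every operation with probability $1-O(1/n)$.*

**Epochs.** Fix an integer $J\ge2$ such that $\eta=1/(4J)$ satisfies $6\eta\le\varepsilon$. Put $m=1/\eta$ and $q=8m5^m$. Constants may depend on $g,\varepsilon,A$, and $O^*$ also hides fixed powers of $D\log n$.

If $n$ is bounded or $D>n^{1/(5q)}$, brute force meets the bound. Otherwise, divide the schedule into epochs. An epoch that starts with $n'$ live points lasts $\max(1,\lfloor n'/10\rfloor)$ operations and is processed from scratch. If $n'\le\sqrt n$, brute force costs $O^*(\sqrt n)$ per operation. It therefore suffices to process each remaining epoch in expected time $O^*(kn'^{3/2+5\eta})$, with accuracy $n'^{-2A}$ and failure probability $O(n'^{-20})$.

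We now consider one such epoch and write $n$ for $n'$ and $A$ for $2A$. Time runs over $0\le t\le n/10$, and "w.h.p." means with probability $1-O(n^{-20})$. Set
$$h=\ln n,\qquad K=n^{4/q}.$$
We may assume that $n$ is large, that $Dh^3\le n^{1/q}$, and that $h^2\le k\le2n$.

Replace each input $x$ by $(1-n^{-A-2})x+n^{-A-2}\xi e_1$, with independent $\xi$ uniform on $[-1,1]$. The points remain i.i.d. in the unit ball, and scores change by at most $n^{-A}/2$. For the analysis, pad the points of the epoch with further samples to a set $Z=\{x_1,\dots,x_{2n}\}$.

Let $\delta$ be the largest power of two not exceeding $n^{-A-30}$. With probability $1-O(n^{-26})$, $Z$ is *$\delta$-separated*: all its pairwise distances are at least $\delta$. A *scale* is a power of two in $[\delta/16,2]$. There are $O(h)$ scales.

**Contenders.** Say that $x'$ *$L$-beats* $x$ in $I$ if
$$E_I(x)-E_I(x')>L\|x-x'\|.$$
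This relation is transitive by the triangle inequality. Let $\mathcal C_I(\kappa,L)$ be the set of points indexed by $I$ that are $L$-beaten by fewer than $\kappa$ points indexed by $I$. We call them *contenders*.

The algorithm relies on three propositions, proved in Appendix A.

**Proposition 1 (Persistence of defeats).**

*(a) Fix $I,I'\subseteq[2n]$ with sizes in $[0.8n,1.2n]$. With probability $1-e^{-\Omega(h^2)}$, the following holds for all $x,x'\in Z$ and $L\ge h\sqrt{|I\triangle I'|}$. If $x'$ $3L$-beats $x$ in $I$, then it $L$-beats $x$ in $I'$.*

*(b) W.h.p. the following holds for all $t\le t'$, $x\in Z$, $\kappa\ge h^2$ and $L\ge h\sqrt{t'-t}$. If $2\kappa$ live points $3L$-beat $x$ at time $t$, then $\kappa$ live points $L$-beat $x$ at time $t'$.*

**Proposition 2 (Geometry of contenders).** *Let $L\ge h^2n^{1/4}$. There are a partition of $Z$ into classes and a scale $R(x)$ for each $x\in Z$, constant on classes and determined by $L$ and the unordered set $Z$, such that:*

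*(a) A class of scale $R<2$ has diameter at most $R/K$.*

*(b) $\mathbb E\sum_{x\in Z}|Z\cap B(x,2R(x))|=O^*(n^{1+\eta}L^2)$.*

*(c) For every $\kappa\ge1$ and every fixed $I$ of size in $[0.9n,1.1n]$, the set $\mathcal C_I(\kappa,L)$ has expected size $O^*(\kappa+n^\eta L^2)$. It meets $O^*(\kappa+n^\eta)$ classes in expectation.*

The same partition serves all times. The algorithm never computes it.

**Proposition 3 (Online thinning).** *Fix a $\delta$-separated $Z$, a sequence of at most $2n$ of its points, and a power of two $W\le n$. In total time $O^*(n^{3/2})$ one can select a subsequence online, each term being selected with probability at most $1/W$. W.h.p., after every prefix, the function*
$$x\mapsto\sum_{y\text{ seen}}g(\|x-y\|)-W\sum_{y\text{ selected}}g(\|x-y\|)$$
*is $h^4(n^{1/4}+W)$-Lipschitz on $Z$. For $W=1$, every term is selected.*

**Outline.** We keep reservoirs $\mathcal R_1,\dots,\mathcal R_J$, where $\mathcal R_J$ holds all live points. Define
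$$L_j=n^{1/4+j\eta},\qquad k_j=2^jk,\qquad \mathcal C_{t,j}=\mathcal C_{I_t}(k_j,L_j)\qquad(0\le j\le J).$$
For $1\le j<J$, the reservoir $\mathcal R_j$ is rebuilt from $\mathcal R_{j+1}$ every $\tau_j=\lfloor L_j^2/h^2\rfloor$ operations. Let $W_j$ be the largest power of two not exceeding $L_j/h^5$, and let $W_0=1$.

For each $0\le j<J$, apply Proposition 3 with $W=W_j$ to the sequence of insertions, beginning with the $n$ initial points. Apply it separately to the sequence of deletions. The selected terms are the *sources* of level $j$, with weights $\omega_y=W_j$ and $\omega_y=-W_j$ respectively. *Evaluator $j$* answers requests for $\sum_y\omega_y\,g(\|x-y\|)$, summed over the sources it has been given.

**Evaluators.** For a *direct* request, the evaluator keeps the sum for $x$ and adds any sources received since the last such request. All other requests use a set of *anchors*, which initially contains only the origin.

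For an anchor $a$ and a source $y\ne a$, take the degree-$d$ Taylor polynomial at $0$ of $\xi\mapsto g(\|a-y\|\sqrt{1+\xi})$. Substitute
$$\xi=\frac{\|x-y\|^2-\|a-y\|^2}{\|a-y\|^2}$$
to obtain a polynomial $Q_{a,y}(x)$ of degree at most $2d$. Here $d$ is a constant with $12n(3/K)^{d+1}\le\delta$.

For each anchor $a$ and scale $r$, maintain the list $Y_{a,r}$ of sources in $B(a,r)$ and the coefficients of $\sum_{y\notin Y_{a,r}}\omega_yQ_{a,y}$. To *attach* $x$:

1. Choose an anchor $a$ and a scale $r$ with $\|x-a\|\le r/K$ or $r=2$, taking $r$ as small as possible. If $r$ is the same as at the previous attachment of $x$, keep the previous anchor.
2. Record $\ell=|Y_{a,r}|$ and sum the contributions of $Y_{a,r}$ exactly.
3. With probability $\ell/(2n)$, make $x$ an anchor.

A request first attaches $x$ if it is unattached or if its list now has more than $2\ell$ entries. It then brings the exact sum up to date and adds the value of the stored polynomial. Step 3 is the rule of Meyerson (2001) for online facility location.

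**Admission Test.** For each scale $\rho$, draw $O(h)$ shifted grids as in Section 2.2. W.h.p., every two points $x,x'\in Z$ share a cell of diameter at most $4D\|x-x'\|$.

Let $\tilde E$ denote the answers of evaluator $j$. When level $j$ is rebuilt, each cell stores the $k_{j+1}$ members of $\mathcal R_{j+1}$ in it with least $\tilde E$, or all of them if there are fewer. These tables stay fixed until the next rebuild. A point $x$ *fails* the test if the cells containing it together store $k_{j+1}$ distinct points $x'$ with
$$\tilde E(x)-\tilde E(x')>4L_j\|x-x'\|.\tag{1}$$
A test takes $O^*(k)$ time.

**Algorithm 1: AnchorSumm at time $t$**

1. Apply the operation to $\mathcal R_J$ and to the thinning procedures. Remove a deleted point from all reservoirs.
2. For $j=J-1,\dots,1$:
   - If $\tau_j$ divides $t$, give evaluator $j$ its pending sources and request every point of $\mathcal R_{j+1}$. Build the tables, and let $\mathcal R_j$ consist of the requested points that pass.
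   - Otherwise, if the operation inserted $x$ and $x\in\mathcal R_{j+1}$, request and test $x$. If it passes, add it to $\mathcal R_j$ and mark it *late* there until the next rebuild.
3. Give evaluator 0 its pending sources and request every point of $\mathcal R_1$. Output the $k$ points with least estimates.

A request to evaluator $j$ is direct if $j=J-1$ or if the point is late in $\mathcal R_{j+1}$.

### 3.1 Theoretical Analysis

**Proposition 4 (Accuracy and cost of an evaluator).** *Every answer has error at most $\delta$. Take classes and scales satisfying Proposition 2(a), and let $M(x)$ count the sources that ever lie in $B(x,2R(x))$. Let $U$ be the number of non-direct requests and $V$ the number of classes they touch. The expected time for these requests, including anchor maintenance, is*
$$O^*\Big(\mathbb E\Big[U+n(1+V)+\sum_{x\in Z}M(x)\Big]\Big).$$

*Proof.* The function $g$ is holomorphic on $\operatorname{Re}z>0$ and satisfies $|g(z)|\le|z|$ there. Hence the expanded function is holomorphic and bounded by 3 on $|\xi|<1$, and its Taylor coefficients have modulus at most 3.

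If $r=2$, all sources are summed exactly. Otherwise, each $y\notin Y_{a,r}$ has $\|x-a\|\le\|a-y\|/K$. Then $|\xi|\le3/K$, and the remainder is at most $6(3/K)^{d+1}$. The total absolute weight is at most $2n$, which proves the error bound.

For a given $x$, the scale $r$ never increases. While $r$ is unchanged, $\ell$ more than doubles at each attachment. So $x$ is attached $O(h^2)$ times. An attachment accounts for $O^*(\ell+1)$ time in exact sums. An anchor accounts for $O^*(n)$ time, both for its maintenance and for being inspected in step 1. The expected number of anchors is at most $1+\mathbb E\sum\ell/(2n)$, where the sum runs over attachments. It remains to bound $\mathbb E\sum\ell$.

Fix a class, and consider its attachments up to and including the first that creates an anchor. Their expected sum of $\ell/(2n)$ equals the probability that the class ever gets an anchor. This is at most the probability that the class is touched. Over all classes, these attachments contribute at most $2n\,\mathbb EV$.

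Every later attachment of a point $x$ in the class has $r\le R(x)$, by Proposition 2(a). Thus $Y_{a,r}\subseteq B(x,2R(x))$ and $\ell\le M(x)$. ∎

**Proposition 5 (Correctness of the reservoirs).** *W.h.p. the following hold for all $1\le j<J$ and all $t$, where $t_0\le t$ is the time of the latest rebuild of level $j$.*

*(a) $\mathcal C_{t,j}\subseteq\mathcal R_j$.*

*(b) At time $t_0$, fewer than $k_{j+1}$ live points $L_{j+1}$-beat any given current member of $\mathcal R_j$.*

*Proof.* Assume that $Z$ is $\delta$-separated and that the events of Propositions 1 and 3 and the grid event hold. On the points requested since time $t_0$, the function $\tilde E-E_{t_0}$ has Lipschitz constant at most $2h^4(n^{1/4}+W_j)+2\le L_j$.

Statement (a) is trivial for $j=J$, and we induct downwards. Let $x\in\mathcal C_{t,j}$. By Proposition 1(b), at each time $s\in[t_0,t]$, fewer than $k_{j+1}$ live points $3L_j$-beat $x$. Take $s$ to be the later of $t_0$ and the insertion time of $x$. Then $x\in\mathcal C_{s,j+1}\subseteq\mathcal R_{j+1}$ at that time, so $x$ was tested. Any $x'$ satisfying (1) $3L_j$-beats $x$ at time $t_0$, so $x$ passed.

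For (b), suppose that $k_{j+1}$ live points $L_{j+1}$-beat a tested point $x$ at time $t_0$. Choose the $k_{j+1}$ such points of least score. By transitivity they lie in $\mathcal C_{t_0,j+1}$, so they were in $\mathcal R_{j+1}$ at the rebuild. Each satisfies (1). If all of them are stored in cells containing $x$, then $x$ fails.

Otherwise one of them, $x'$, was omitted from a cell of diameter at most $4D\|x-x'\|$ that it shares with $x$. That cell stores $k_{j+1}$ points $x''$, each with
$$\tilde E(x)-\tilde E(x'')\ge\tilde E(x)-\tilde E(x')>(n^\eta-1)L_j\|x-x'\|\ge4L_j\|x-x''\|.$$
Again $x$ fails. ∎

*Proof of Theorem 1.* The exact summary of the perturbed points lies in $\mathcal C_{t,1}\subseteq\mathcal R_1$, and evaluator 0 has error at most $\delta$. Changing every score by at most $\gamma$ changes each order statistic by at most $\gamma$. So w.h.p. all outputs are $n^{-A}$-accurate.

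The running time is always $O^*(n^3)$, so failure events contribute negligibly to its expectation. For $0\le j<J$ put $s_j=k+n^{5\eta}L_j^2$, and note that
$$L_j^2/W_j=O^*(\sqrt n).\tag{2}$$

*Reservoir sizes.* Let $j\le J-2$. A rebuild of level $j+1$ at time $t_0$ leaves $\mathcal R_{j+1}\subseteq\mathcal C_{t_0,j+2}$, by Proposition 5(b). This set has expected size $O^*(s_j)$ by Proposition 2(c).

Suppose $x_i$ is then admitted late, and put $I=I_{t_0}\cup\{i\}$. Adding $i$ to the index set only decreases each difference $E(x_i)-E(x')$. So Proposition 5(b) gives $x_i\in\mathcal C_I(k_{j+2},L_{j+2})$. The set $I$ is fixed by the schedule, so by exchangeability this event has probability $O^*(s_j/n)$.

Thus $\mathcal R_{j+1}$ receives $O^*(s_j)$ late members in expectation over the whole epoch, and its expected size is always $O^*(s_j)$. The size bound also holds for $j=J-1$, since $s_{J-1}\ge n$.

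*Requests and tests.* A level $j\ge1$ makes $O^*(n+s_jn/\tau_j)=O^*(k\sqrt n+n^{1+5\eta})$ requests and tests in expectation. Each test costs $O^*(k)$. Level 0 makes $O^*(ns_0)$ requests and no tests. Since $k\le2n$, the total is $O^*(kn^{3/2+5\eta})$.

*Direct sums.* A point served directly by evaluator $j$ costs $O^*(n/W_j)$ over the epoch. For $j=J-1$ the total is $O^*(n^{3/2+\eta})$. For smaller $j$, only late points are served directly. By (2), their expected cost is $O^*(s_jn/W_j)=O^*(kn+n^{3/2+5\eta})$.

*Anchors and nearby sources.* For $j\le J-2$, apply Proposition 4 with the partition of Proposition 2 for $L=L_{j+2}$. Every non-direct request concerns a point of $\mathcal C_{t_0,j+2}$, where $t_0$ is one of the $O(\sqrt n)$ rebuild times of level $j+1$. Hence
$$\mathbb EV=O^*\big(\sqrt n\,(k+n^\eta)\big).$$
Given the input, each point of $Z$ yields at most $2/W_j$ sources in expectation. By Proposition 2(b) and (2),
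$$\mathbb E\sum_xM(x)=O^*(n^{1+5\eta}L_j^2/W_j)=O^*(n^{3/2+5\eta}).$$

Thinning costs $O^*(n^{3/2})$, and the number of levels is constant. The epoch therefore takes expected time $O^*(kn^{3/2+5\eta})$. ∎

## 4 Conclusion

For admissible centrality measures and i.i.d. data on a fixed schedule, the summary can be maintained to inverse-polynomial precision in expected amortized time $k\,n^{1/2+\varepsilon}D^{O(1)}$. The result is theoretical. Our bound on the exponent of $D$ grows exponentially with $1/\varepsilon$, and we report no experiments. We do not claim that the exponent $1/2$ is optimal. Gaussian similarity, damped PageRank, distribution drift and content-dependent deletions lie outside the analysis.

## A Theoretical Proofs

Write $f_{x,x'}(y)=g(\|x-y\|)-g(\|x'-y\|)$. Since $g$ is 1-Lipschitz, $|f_{x,x'}|\le\|x-x'\|$.

### A.1 Proof of Proposition 1

(a) Assume $I\ne I'$. Put $\theta=|I'|/|I|\in[2/3,3/2]$ and $c_i=1_{I'}(i)-\theta1_I(i)$. These coefficients are bounded, sum to zero, and satisfy $\sum c_i^2=O(|I\triangle I'|)$.

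Condition on two sample points $x,x'$. In $\sum_ic_if_{x,x'}(x_i)$, replace the arguments of their two terms by independent samples. This changes the sum by $O(\|x-x'\|)$ and makes it a mean-zero sum of independent terms. Hoeffding's inequality and a union bound over pairs give
$$E_{I'}(x)-E_{I'}(x')\ge\theta\,\big(E_I(x)-E_I(x')\big)-h\sqrt{|I\triangle I'|}\,\|x-x'\|$$
with the stated probability. The claim follows because $3\theta-1\ge1$.

(b) Fix $t,t'$ and $x=x_i$. Condition on $x_i$ and on the unordered collection of the other points live at time $t$. This determines the set of points that $3L$-beat $x$. As $L$ varies, there are at most $2n$ such sets.

The assignment of the other points to their indices is uniform, and at most one eighth of those indices are deleted by time $t'$. By Hoeffding's inequality for sampling without replacement, each such set of size at least $h^2$ keeps half of its points, except with probability $e^{-\Omega(h^2)}$. Combine this with (a) and take a union bound. ∎

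### A.2 Proof of Proposition 2

The idea is to favour a candidate by slightly oversampling points near it. This barely changes the law of the sample, yet one sample cannot look favoured for many distant candidates at once.

If $Z$ is not $\delta$-separated, make it one class of scale 2. This case contributes negligibly to all expectations. Now fix a $\delta$-separated $Z$ and put
$$N=n^\eta L^2=K^{2\cdot5^m}L^2,\qquad H=NDh,\qquad\lambda=\frac1{h^2\sqrt H}.$$

**Step 1: A sparse skeleton at each scale.** For a scale $R$, start with $T_R=\emptyset$ and scan $Z$ in lexicographic order. Add the current point $u$ to $T_R$ unless
$$\sum_{y\in T_R}\Big(1+\frac{\|u-y\|}R\Big)^{-q-3}\big(\|v-y\|^2-\|u-y\|^2\big)^2\ge N\|u-v\|^4\quad\text{for all }v\in Z.\tag{3}$$
At the end, every $u\notin T_R$ satisfies (3). We claim that
$$|T_R\cap B(z,sR)|=O(s^{q+3}H)\qquad\text{for all }z\in\mathbb R^D,\ s\ge1.\tag{4}$$

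Write $\hat y=(y,1)$. When a point $u$ in this ball is added, let $G=\delta^4\mathrm{Id}+\sum\hat y\hat y^\top$, summed over the earlier points of $T_R$ in the ball. Some $v\ne u$ violates (3). Write $\|v-y\|^2-\|u-y\|^2=\langle w,\hat y\rangle$. Then $\|w\|^2\le17$ and $\langle w,\hat u\rangle^2=\|u-v\|^4\ge\delta^4$. With $N'=N(1+2s)^{q+3}$, the violation gives
$$w^\top Gw\le17\delta^4+N'\langle w,\hat u\rangle^2\le18N'\langle w,\hat u\rangle^2.$$
By Cauchy–Schwarz, $\hat u^\top G^{-1}\hat u\ge1/(18N')$. So adding $u$ multiplies $\det G$ by at least $1+1/(18N')$. The determinant grows in total by a factor of at most $(1+4n/\delta^4)^{D+1}=e^{O(Dh)}$. This proves (4).

Let $R(x)$ be the largest scale $R$ with $x\in T_R$, or $\delta/16$ if there is none. Put $Z_R=\{x:R(x)=R\}$. Every ball of radius $2R$ contains $O(H)$ points of $Z_R$. This follows from (4), or from $\delta$-separation when $R=\delta/16$. Counting pairs from the other end proves part (b):
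$$\sum_{x\in Z}|Z\cap B(x,2R(x))|=\sum_R\sum_{y\in Z}|Z_R\cap B(y,2R)|=O(hnH).$$

The set $Z_2$ has $O(H)$ points and forms one class. In the remaining steps, fix $R<2$.

**Step 2: Favouring a point.** For $c\in Z_R$ and $y\in Z$, define
$$\psi_c(y)=\lambda\sum_{R'>R}1[y\in T_{R'}]\Big(1+\frac{\|c-y\|}{R'}\Big)^{-q}.$$
This function vanishes on $Z_R$.

By (4), the shell $2^l\le1+\|c-y\|/R'<2^{l+1}$ contains $O(2^{l(q+3)}H)$ points of $T_{R'}$, each contributing at most $\lambda2^{-lq}$. Summing over shells and scales gives
$$\|\psi_c\|_2=O(\lambda h\sqrt H)=O(1/h),\qquad\|\psi_c\|_1=O(\lambda hHn^{3/q})=O(\lambda NK/h).\tag{5}$$
For the second bound, use (4) only when $2^l\le n^{1/q}$. The remaining points number at most $2n$, and each contributes at most $\lambda/n$ per scale.

For distinct $c,c'\in Z_R$ at distance $\rho$, we claim that
$$\sum_{y\in Z}(\psi_{c'}-\psi_c)(y)\,f_{c,c'}(y)=\Omega\big(\lambda N\rho\min(1,\rho/R)^3\big).\tag{6}$$
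Put $\alpha=\|c-y\|$ and $\alpha'=\|c'-y\|$. A point $y\in T_{R'}$ contributes, at scale $R'$,
$$\lambda\big[(1+\alpha'/R')^{-q}-(1+\alpha/R')^{-q}\big]\,\big[g(\alpha)-g(\alpha')\big].$$
The two brackets have the same sign, so we may keep just one scale. Take the least $R'$ with $R'>R$ and $R'\ge\rho$. Then $R'\le2\max(R,\rho)$ and $|\alpha-\alpha'|\le R'$. By the mean value theorem and $g'\ge g'(2)$, the contribution is
$$\Omega\Big(\frac\lambda{R'}\Big(1+\frac\alpha{R'}\Big)^{-q-1}(\alpha-\alpha')^2\Big)=\Omega\Big(\frac\lambda{R'^3}\Big(1+\frac\alpha{R'}\Big)^{-q-3}(\alpha^2-\alpha'^2)^2\Big),$$
where we used $\alpha+\alpha'\le2R'(1+\alpha/R')$. Since $c\notin T_{R'}$, inequality (3) applies with $u=c$ and $v=c'$. The sum is therefore $\Omega(\lambda N\rho^4/R'^3)$, which proves (6).

**Step 3: Counting.** Consider disjoint sets $F_c\subseteq Z_R$, indexed by centres $c\in Z_R$. Call $F_c$ and $F_{c'}$ *opposed* if
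$$\sum_y(\psi_{c'}-\psi_c)(y)\,f_{x,x'}(y)>8L\|x-x'\|\quad\text{for all }x\in F_c,\ x'\in F_{c'}.$$
Let $S$ contain each point of $Z$ independently with probability $p\in[1/3,2/3]$. We identify subsets of $Z$ with their index sets.

*Claim. If each $F_c$ is opposed to all but at most $b$ of the others, then $\mathcal C_S(\kappa,3L)$ meets $O(\kappa+b)$ of these sets in expectation.*

Let $\mathcal G_c$ be the family of sets $S'\subseteq Z$ that contain a point $x\in F_c$ for which fewer than $\kappa$ points $x'\in S'\cap Z_R$ satisfy
$$\sum_y\big(1_{S'}(y)-\psi_c(y)\big)f_{x,x'}(y)>4L\|x-x'\|.\tag{7}$$

Suppose one set $S'$ belongs to $a$ of the families $\mathcal G_c$. Choose a witness $x_c$ for each. For an opposed pair, add the left sides of (7) for $(c,x_c,x_{c'})$ and $(c',x_{c'},x_c)$. The terms involving $1_{S'}$ cancel, and the total exceeds $8L\|x_c-x_{c'}\|$. So (7) holds in at least one direction. It follows that $\binom a2\le a(\kappa-1)+ab/2$, and hence $a\le2\kappa+b$. Therefore
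$$\sum_c\Pr[S\in\mathcal G_c]\le2\kappa+b.\tag{8}$$

Form $S_c$ by adding each $y\notin S$ to $S$ with probability $\psi_c(y)/(1-p)$. The indicators of $S_c\setminus S$ are independent with means $\psi_c(y)$. These means sum to at most $\sqrt{2n}\,\|\psi_c\|_2\le\sqrt n$. Since $L\ge h^2n^{1/4}$, Bernstein's inequality shows that, except with probability $e^{-\Omega(h^2)}$,
$$\Big|\sum_y\big(1_{S_c\setminus S}(y)-\psi_c(y)\big)f_{x,x'}(y)\Big|\le L\|x-x'\|\quad\text{for all }x,x'\in Z.$$
Also $S_c\cap Z_R=S\cap Z_R$. On this event, if $F_c$ meets $\mathcal C_S(\kappa,3L)$, then $S_c\in\mathcal G_c$.

The law of $S_c$ is a product measure with inclusion probabilities $p+\psi_c(y)$. Under this law, the log likelihood ratio against the law of $S$ is a sum of independent terms of size $O(\psi_c(y))$ and mean $O(\psi_c(y)^2)$. By (5) and Hoeffding's inequality, it exceeds 1 with probability $e^{-\Omega(h^2)}$. Thus
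$$\Pr[F_c\text{ meets }\mathcal C_S(\kappa,3L)]\le e\cdot\Pr[S\in\mathcal G_c]+e^{-\Omega(h^2)}.$$
Summing over $c$ and using (8) proves the claim.

**Step 4: Points and classes.** First apply the claim to the singletons of $Z_R$. We have
$$\lambda N=\frac{LK^{5^m}}{\sqrt D\,h^{5/2}}\ge LK^{5^m-1}.$$
By (6), singletons at distance at least $R$ are opposed, so we may take $b=O(H)$. Summing over scales, and including $Z_2$, gives $\mathbb E|\mathcal C_S(\kappa,3L)|=O(h(\kappa+H))$.

To define the classes, put $r_i=RK^{-5^{m-i}}$ and $\nu_i(x)=|Z_R\cap B(x,r_i)|$ for $0\le i\le m$. These counts lie in $[1,2n]$. Hence each $x\in Z_R$ has a least index $i<m$ with
$$\nu_{i+1}(x)\le(2n)^\eta\,\nu_i(x).$$
Group the points of $Z_R$ by the pair $(i,\lfloor\log_2\nu_i(x)\rfloor)$. There are $O(h)$ groups.

In each group, choose a maximal set of centres at mutual distance greater than $2r_i$. Assign every member of the group to a centre within distance $2r_i$. The resulting sets $F_c$ are the classes. Their diameter is at most $4r_i\le R/K$, which proves part (a).

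Fix a centre $c$. For the centres $c'$ of its group within distance $r_{i+1}/2$, the balls $B(c',r_i)$ are disjoint and lie in $B(c,r_{i+1})$. Each holds at least $\nu_i(c)/2$ points of $Z_R$. So there are at most $2(2n)^\eta$ such centres.

Every other centre $c'$ of the group is at a distance $\rho>r_{i+1}/2$. For this pair, the quantity in (6) is both
$$\Omega\big(\lambda NR(r_{i+1}/R)^4\big)=\Omega(\lambda NKr_i)\qquad\text{and}\qquad\Omega\big(\lambda N\rho(r_1/R)^3\big)=\Omega(LK\rho).$$
Let $x\in F_c$ and $x'\in F_{c'}$. Then $|f_{x,x'}-f_{c,c'}|\le4r_i$. By (5), replacing $f_{c,c'}$ with $f_{x,x'}$ changes the quantity by $O(\lambda NKr_i/h)$, which is less than half of it. Since $\|x-x'\|\le2\rho$, the two classes are opposed.

Apply the claim to each group with $b=2(2n)^\eta$. Summing over groups and scales shows that $\mathcal C_S(\kappa,3L)$ meets $O(h^2(\kappa+n^\eta))$ classes in expectation.

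**Step 5: Fixed sample size.** Let $t=|I|$. Give the points of $Z$ independent clocks, uniform on $[0,1]$, and order them by clock. Unconditionally, this sequence is i.i.d. By exchangeability, we may take $I$ to be its first $t$ positions.

Let $S$ consist of the points with clock at most $p=(t-h\sqrt n)/(2n)$. Let $\mathcal E$ be the event that $t-2h\sqrt n\le|S|\le t$ and that Proposition 1(a) holds for all pairs of prefixes with sizes in its range. Then $\Pr[\mathcal E^c]=e^{-\Omega(h^2)}$. Since $L\ge h^2n^{1/4}$, on $\mathcal E$ we have
$$S\cap\mathcal C_I(\kappa,L)\subseteq\mathcal C_S(\kappa,3L).$$

Let $F$ be a class or a singleton. If $F$ meets $\mathcal C_I(\kappa,L)$, take the lexicographically first common point. Given $Z$ and the unordered set of the first $t$ points, this point is among the first $\lceil t/2\rceil$ with probability at least $1/2$. In that case it belongs to $S$ on $\mathcal E$. Therefore
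$$\Pr[F\text{ meets }\mathcal C_I(\kappa,L)\mid Z]\le2\Pr[F\text{ meets }\mathcal C_S(\kappa,3L)\mid Z]+2\Pr[\mathcal E^c\mid Z].$$
Sum over $F$, average over $Z$, and apply Step 4. This proves part (c). ∎

### A.3 Proof of Proposition 3

We first express the functions $f_{x,x'}$ as inner products. The classical formula for $e^{-\beta r}$ as a mixture of Gaussians gives
$$g(r)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sr^2})\,\theta(s)\,s^{-3/2}\,ds,\qquad\theta(s)=\int e^{-\beta^2/(4s)}\mu(d\beta)\in[0,1].$$
Let $\Phi_s$ be a feature map with $\langle\Phi_s(x),\Phi_s(y)\rangle=e^{-s\|x-y\|^2}$. Put $a=(\delta/(4n))^2$ and $\nu(ds)=(e^{-as}-e^{-s/a})\,ds/s$. The total mass of $\nu$ is $\Lambda=2\ln(1/a)=O(h)$. In the vector-valued space $L^2(\nu)$, define
$$\Phi(y)=\Lambda^{-1/2}\big(\Phi_s(y)\big)_s,\qquad w_{x,x'}=\frac{\Lambda^{1/2}}{2\sqrt\pi}\Big(\theta(s)s^{-1/2}\big(\Phi_s(x')-\Phi_s(x)\big)\Big)_s.$$

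The vectors $\Phi(y)$ have norm 1. Their inner products take $O(D)$ time to compute, since
$$\langle\Phi(y),\Phi(y')\rangle=\frac1\Lambda\ln\frac{1/a+\|y-y'\|^2}{a+\|y-y'\|^2}.$$
The bound $\|\Phi_s(x')-\Phi_s(x)\|^2\le2s\|x-x'\|^2$ gives $\|w_{x,x'}\|\le\Lambda\|x-x'\|$. Moreover, for points in the unit ball,
$$|f_{x,x'}(y)-\langle w_{x,x'},\Phi(y)\rangle|\le\frac1{2\sqrt\pi}\int_0^\infty\min(1,4s)\,(1-e^{-as}+e^{-s/a})\,\frac{ds}{s^{3/2}}\le3\sqrt a\le\frac\delta n.\tag{9}$$

Now halve the sequence in stages $i=0,\dots,\log_2W-1$. Stage $i$ pairs consecutive inputs $y,y'$, of weight $2^i$, and forms $v=(\Phi(y)-\Phi(y'))/2$. It runs the self-balancing walk on batches of $\lceil2^i\sqrt n\rceil$ pairs, using arbitrary signs if the walk fails. All signs in a batch are multiplied by one further independent fair sign. The stage passes on $y$ or $y'$ according to the resulting sign $\epsilon$.

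Each paired input survives with probability $1/2$. A stage has at most $n/2^i$ pairs, so it computes $O(n^{3/2})$ inner products.

Processing a pair changes the weighted sum of features by $2^{i+1}\epsilon v$. With failure probability an arbitrarily small inverse polynomial, every prefix of every batch satisfies $|\langle w_{x,x'},\sum\epsilon v\rangle|=O(h^2)\|x-x'\|$ for all $x,x'\in Z$. There are at most $1+\sqrt n/4^i$ batches. Hoeffding's inequality over the batch signs then bounds the error of stage $i$, for all prefixes and all pairs, by
$$O\big(h^{5/2}(2^i+n^{1/4})\big)\,\|x-x'\|.$$

Sum this over the $O(h)$ stages. Fewer than $W$ final terms of a prefix are still unprocessed, and they contribute at most $W\|x-x'\|$. The errors in (9) contribute at most $4\delta\le4\|x-x'\|$. For large $n$, the total is at most $h^4(n^{1/4}+W)\|x-x'\|$. ∎

### A.4 Proof of Corollary 1

Here $n$ and $A$ have their original meanings. We may assume $D\le n$, since otherwise the algorithm uses brute force. With at most two live points, every order is exact. It therefore suffices to show that, at all other times, any two live scores differ by more than $2n^{-A}$.

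Put $\gamma=n^{-a-6}$. Fix a time, two live points $x,x'$, and a third live point $y=u+\sigma\zeta$. Except with probability $n^{-12}$, we have $\rho=\|x-x'\|\ge\gamma$. Condition on everything but $\zeta$, and choose orthonormal coordinates with $x=0$ and $x'=\rho e_1$.

Given $y_3,\dots,y_D$, the pair $(y_1,y_2)$ is uniform on a disc of radius at least $\sigma\sqrt{1-\|\zeta\|^2}$. This radius is at least $\gamma$, except with probability $D\gamma^2/\sigma^2\le n^{-11}$. When it is, $|y_2|<\gamma^2$ has probability $O(\gamma)$.

Elsewhere, the map $(y_1,y_2)\mapsto(\|x-y\|^2,\|x'-y\|^2)$ is at most two-to-one, with Jacobian $4\rho|y_2|\ge4\gamma^3$. Since $g'\ge g'(2)$, the pairs of squared distances that bring the two scores within $2n^{-A}$ have area $O(n^{-A})$. Their probability is $O(n^{-A}/\gamma^5)=O(n^{-6})$. A union bound over the at most $n^3$ choices of time and pair completes the proof. ∎

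## B Additional Related Work

**Algorithmic components.** Keeping a reservoir whose lifetime is set by a concentration bound is the idea behind CoverSumm (Basu Roy Chowdhury et al., 2024). Local expansions come from Greengard & Rokhlin (1987), and the rule for opening anchors comes from Meyerson (2001). Proposition 3 adapts kernel halving (Dwivedi & Mackey, 2021) and its batched form (Shetty et al., 2022) to a Lipschitz error bound.

**Proof techniques.** The determinant argument in Step 1 of Appendix A.2 follows the analysis of online row sampling (Cohen et al., 2016). Step 3 is in the spirit of Ta-Shma's (2015) proof of the isolation lemma, which perturbs an instance in favour of a winner. The choice of radii in Step 4 is a ball-growing argument (Awerbuch, 1985). The new ingredients are Proposition 2 and its use to bound the number of local expansions over an entire stream.
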